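# Approximating the Frobenius Number: Logarithmic Certificates by Disaggregation and NP-Hardness for Every Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius number $g$ of a knapsack equation with $n$ relatively prime positive coefficients is its largest inconsistent right hand side. We ask how accurately $g$ can be located when the residue table is too large to compute. Our main result is a converse to aggregation. Every such equation can be rewritten, modulo divisors of its smallest coefficient, as an aggregate of systems with short columns, and the determinants of these systems determine $g$ within a factor $O(\log n)$. The systems form a certificate that can be checked in polynomial time. The proof uses a recent rounding theorem of Luo. We also show that approximating $g$ within any constant factor is NP-hard. A factor $c\log\log n$ is out of reach in polynomial time unless NP has algorithms running in time $\nu^{O(\log\log\log\nu)}$ on inputs of length $\nu$.

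---

Consider the Consistency Problem: decide whether

$$\sum_{j=1}^n \alpha_jx_j=\beta,\qquad x_j\ge 0\ \text{ integer},\tag{1}$$

has a solution. Throughout, the $\alpha_j$ are positive integers written in binary, their greatest common divisor is 1, and the smallest is $m=\alpha_1\ge2$. Logarithms and entropies are in base 2, and $|\cdot|$ is the Euclidean norm.

Babayev, Glover and Ryan [3] reach Eq. 1 by aggregating the objective and the constraint of an integer knapsack problem. They then tabulate the least consistent right hand side $r_i$ in each residue class $i$ modulo $m$, so that $\beta$ is consistent exactly when $\beta\ge r_{\beta\bmod m}$. Put $R=\max_i r_i$. The Frobenius number is $g=R-m$ [5], and $g\ge m-1$ gives

$$g<R\le 3g.\tag{2}$$

If $r_k=R$, then $r_i+r_{k-i}\ge R$ for all $i$. Hence

$$r_i\ge R/2\quad\text{for at least half of the residues } i.\tag{3}$$

Thus $R$ marks, within a factor 2, the passage from frequent inconsistency to certain consistency.

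The table has $m$ entries, which is exponential in the input length. What can be learned without it is expressed by the problem GAP($\gamma$):

*Given the coefficients and an integer $G\ge1$, answer "yes" if $g\le G$ and "no" if $g>\gamma G$.*

Computing $g$ exactly is NP-hard [15], and deciding whether it exceeds a given bound is $\Sigma_2^p$-complete [13, 18]. Matsubara [13] raises the question of approximation. Kannan [9] identified $g+\sum_j\alpha_j$ with the covering radius of a simplex. The volume bound of Kannan and Lovász [10] estimates that radius within a polylogarithmic factor [17], which Letwin, Reis and Rothvoss reduced to $O(\log^{3/2}n)$ (see [12]). These estimates do not transfer to $g$, because $\sum_j\alpha_j$ can exceed $ng$.

Aardal and Lenstra [1] obtained large Frobenius numbers from coefficients that are aggregates of two rows of small integers. We show that a multi-row, modular form of this structure accounts for *every* Frobenius number up to a logarithmic factor. Our results are as follows.

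1. Every equation has a polynomial-size *disaggregation certificate* that proves a lower bound of $\Omega(g/\log n)$ on $g$. Consequently, for an absolute constant $C$, GAP($C\log n$) is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.
2. GAP($\gamma$) is NP-hard for every constant $\gamma$, even when all coefficients lie in $[m,2m)$. So no system of lower-bound certificates attains a constant factor unless NP = coNP.

Section 1 defines the certificates and proves the bound they give. Section 2 shows that good certificates always exist. Section 3 constructs the hard equations, and Section 4 states what remains open.

## 1. Bounding the Frobenius Number by Disaggregation

### Defining Disaggregations

A *price* is one of the numbers $1,2,4,\dots$. A *disaggregation at price $p$* consists of

- a positive divisor $q$ of $m$, a dimension $d\ge0$, and multipliers $u\in\mathbb Z^d$;
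- an upper triangular $d\times d$ matrix $B$ with diagonal entries in $(0,1]$ and with $B^{\mathsf T}B$ rational;
- for each $j$ with $\alpha_j\le p$, a column $a_j\in\mathbb Z^d$ such that

$$\alpha_j\equiv u\cdot a_j\pmod q,\qquad |Ba_j|\le \alpha_j/p.\tag{4}$$

The first condition says that, modulo $q$, the terms of Eq. 1 with coefficients at most $p$ are an aggregate of $d$ equations. The second says that the columns of these equations are short. The *excess* of the disaggregation is

$$\Phi=\lfloor\log(q\det B)\rfloor-5d,$$

where $\det B=1$ if $d=0$.

A *certificate* is a collection of at most $\lceil\log n\rceil$ disaggregations at distinct prices. Its *value* is $\sum_p p\,\Phi_p$.

We encode $B$ by $B^{\mathsf T}B$. The numbers $B_{ii}^2$ are ratios of consecutive leading minors of this matrix. A certificate can therefore be checked, and its value computed, in polynomial time.

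**Example.** Let $n=2$ and $m\ge128$, so that $g=m\alpha_2-m-\alpha_2$. Take the price $p$ with $m\alpha_2/128<p\le m\alpha_2/64$, and set

$$q=m,\quad d=1,\quad u=\alpha_2,\quad a_1=0,\quad a_2=1,\quad B=\alpha_2/p.$$

The excess is at least 1, and the value exceeds $m\alpha_2/128$.

### The Bound Given by a Certificate

Since $B$ is triangular, the box $\Pi=\prod_i[-B_{ii}/2,B_{ii}/2)$ tiles $\mathbb R^d$ under translation by $B\mathbb Z^d$.

**Lemma 1.** *A disaggregation at a price $p\ge R$ satisfies $q\det B\le3^d$.*

*Proof.* A solution $x$ with right hand side $r_i$ uses only coefficients $\alpha_j\le p$. By Eq. 4, the vector $z=\sum_jx_ja_j$ satisfies $|Bz|\le1$ and $u\cdot z\equiv i\pmod q$. Thus at least $q$ disjoint boxes $Bz+\Pi$ lie in $[-3/2,3/2]^d$. Comparing volumes gives the claim. ∎

**Theorem 1.** *Every certificate has value at most $(4\log n+18)R$.*

*Proof.* Delete the disaggregations with $\Phi\le0$. By Lemma 1, the remaining prices are less than $R$. The plan is to bound each excess by the information in a random solution, and then to charge all prices to the same budget $R$.

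Fix one solution for each right hand side $r_i$. Choose a residue $\rho$ modulo $m$ uniformly at random, and let $x$ be its solution. Write $c_j=\alpha_jx_j$, so that $\sum_jc_j\le R$.

Consider one price $p$, omitting its subscript where possible. Divide with remainder:

$$x_j=\lceil p/\alpha_j\rceil k_j+y_j,\qquad 0\le y_j<\lceil p/\alpha_j\rceil.$$

Then $k_j\le c_j/p$, and $y_j=0$ whenever $\alpha_j>p$. Put $Y=\sum_{\alpha_j\le p}y_jBa_j$. By Eq. 4, the pair $(k,Y)$ determines $\rho\bmod q$, which is uniform. Hence $\log q\le H(k)+H(Y)$.

Let $\tilde Y=Y+W$, where $W$ is uniform on $\Pi$ and independent of all other choices. The differential entropy of $\tilde Y$ is $h(\tilde Y)=H(Y)+\log\det B$. Therefore

$$\Phi_p+5d_p\le H(k_p)+h(\tilde Y_p).\tag{5}$$

*The quotients.* Encode the vector $k$ by listing its nonzero entries. Each takes one continuation bit, $\lceil\log n\rceil$ bits for its index, and at most $2\log k_j+1$ bits for its value. One more bit ends the list. This is a prefix code, so

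$$H(k)\le1+\mathbb E\sum_{j:\,c_j\ge p}\bigl(\log n+3+2\log(c_j/p)\bigr).$$

Summing over prices $p\le c$ gives $\sum p\le2c$ and $\sum p\log(c/p)\le4c$. Consequently

$$\sum_pp\,H(k_p)\le(2\log n+16)R.\tag{6}$$

*The remainders.* List the coordinates of all the vectors $\tilde Y_p$, taking prices in decreasing order. Give each coordinate in turn the sign $+1$ or $-1$, according as it lies above or below its conditional median given the earlier signs. These conditional distributions have densities, so the signs are independent and uniform. Let $\varepsilon_p$ be the sign vector of $\tilde Y_p$.

Comparison with the density proportional to $2^{-|z-\mu|}$ shows that a real random variable $T$ with a density satisfies $h(T)\le2+\mathbb E|T-\mu|$ for every constant $\mu$. Apply this conditionally, with $\mu$ the conditional median. Since $\varepsilon_i$ has conditional mean zero,

$$h(\tilde Y_i\mid\text{earlier signs})\le2+\mathbb E[\varepsilon_i\tilde Y_i].$$

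Let $S$ consist of all signs at prices at least $p$. There are $D_p=\sum_{p'\ge p}d_{p'}$ of them. Conditioning does not increase entropy, and $|W_i|\le1/2$, so

$$h(\tilde Y)\le D_p+h(\tilde Y\mid S)\le D_p+\sum_ih(\tilde Y_i\mid\text{earlier signs})\le D_p+\tfrac52d_p+\mathbb E[\varepsilon\cdot Y].$$

Substitute this in Eq. 5, multiply by $p$, and sum. Since $\sum_ppD_p\le2\sum_ppd_p$, the terms $5d_p$ absorb all the dimension terms, leaving

$$\sum_pp\,\Phi_p\le\sum_pp\,H(k_p)+\mathbb E\sum_pp\,\varepsilon_p\cdot Y_p.\tag{7}$$

*Combining the prices.* Put $\zeta_{jp}=(p/\alpha_j)\,\varepsilon_p\cdot B_pa_{jp}$ if $\alpha_j\le p$, and $\zeta_{jp}=0$ otherwise. Since $0\le y_j\le x_j$ at every price,

$$\sum_pp\,\varepsilon_p\cdot Y_p\le\sum_jc_j\sum_p|\zeta_{jp}|\le R\max_j\sum_p|\zeta_{jp}|.$$

By Eq. 4, $\zeta_{jp}$ is the inner product of uniform signs with a fixed vector of length at most 1. Hence $\mathbb Ee^{|\zeta_{jp}|}\le2\sqrt e$. For fixed $j$ these variables are independent across prices. Jensen's inequality now gives

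$$\mathbb E\max_j\sum_p|\zeta_{jp}|\le\ln\bigl(n(2\sqrt e)^{\lceil\log n\rceil}\bigr)\le2\log n+2.$$

Together with Eqs. 6 and 7, this proves the theorem. ∎

**Example.** For $\alpha_j=n+j-1$ we have $R=2n-1$. Take $q=n$, $d=0$, and the largest price below $n$. The value is at least $(n/2)\lfloor\log n\rfloor$, so the order of the bound in Theorem 1 is attained.

## 2. Constructing a Certificate

The construction accumulates copies of the variables until they represent every residue cheaply. It also produces disaggregations whose excesses bound the number of copies used. We first need a condition under which the copies suffice.

The determinant of a lattice is taken in its linear span, with $\det\{0\}=1$. A *lattice subspace* is a subspace spanned by lattice vectors.

### A Sufficient Condition for Consistency

We use the following result of Luo.

**Theorem 2** ([12], Sections 2.2–2.3, based on Lemma 4.4 and Theorem 5.1 there). *There is an absolute constant $C_0\ge1$ with the following property. Let $\Delta$ be a full-rank lattice in $\mathbb R^d$, and let $K$ be a convex body symmetric about the origin. Then there is a lattice subspace $U$ such that $K\cap\Delta$ meets at most $C_0^d$ translates of $U$, and*

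$$U\subseteq(U\cap\Delta)+\tfrac23K.$$

Let $\pi$ be the orthogonal projection onto $U^\perp$, and let $r=\dim U^\perp$. As observed in [12], every point of $\pi\Delta\cap\pi(K/3)$ is the image of a point of $K\cap\Delta$. Indeed, suppose $\pi y=\pi a$ with $y\in\Delta$ and $a\in K/3$. Then $y-a\in\lambda+\frac23K$ for some $\lambda\in U\cap\Delta$, and $y-\lambda\in K\cap\Delta$.

Thus $\pi(K/3)$ contains at most $C_0^d$ points of $\pi\Delta$. Van der Corput's extension of Minkowski's theorem yields

$$\operatorname{vol}_r(\pi K)\le(6C_0)^d\det(\pi\Delta).\tag{8}$$

A *list* is a sequence of pairs $(j_t,s_t)$, $t=1,\dots,N$, where $j_t$ is a variable index and $s_t>0$ is rational. Indices may repeat. The list defines

- the lattice $Z\subset\mathbb R^N$ generated by the scaled unit vectors $e_t/s_t$;
- the homomorphism $\varphi:Z\to\mathbb Z_m$ with $\varphi(e_t/s_t)=\alpha_{j_t}\bmod m$;
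- its kernel $\Lambda$.

**Lemma 2.** *Suppose that $\varphi$ is onto, and that $\det\Lambda\le\det M$ for every sublattice $M\subseteq\Lambda$ of any rank. Then $R\le C_1\sum_ts_t\alpha_{j_t}$, where $C_1$ is an absolute constant.*

*Proof.* Put $w_t=s_t\alpha_{j_t}$, and order the list so that $w_1\ge w_2\ge\cdots$. Define $A$ by $2A=(6eC_0)^2$. If $P$ is the orthogonal projection along a lattice subspace $V$, the hypothesis gives

$$\det(P\Lambda)=\det\Lambda/\det(\Lambda\cap V)\le1.$$

We construct lattice subspaces $\{0\}=V_0\subset V_1\subset\cdots$ ending in $\mathbb R^N$. Suppose $V_i$ has codimension $d=d_i>0$, and let $P$ project onto $V_i^\perp$. Let $X_i$ be the centered box with half-widths

$$b_{it}=A\min(1,t/d)\,|Pe_t|.$$

Apply Theorem 2 in $V_i^\perp$ to the body $PX_i$ and the lattice $P\Lambda$. With $V_{i+1}=V_i+U$, we obtain

$$V_{i+1}\subseteq V_i+\Lambda+X_i.\tag{9}$$

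Let $P'$ project onto $V_{i+1}^\perp$, of dimension $r=d_{i+1}$. For a set $I$ of $r$ indices, let $\delta_I$ be the volume of the parallelepiped spanned by the $P'e_t$, $t\in I$. The Cauchy–Binet formula gives $\sum_I\delta_I^2=1$, and Hadamard's inequality gives $\delta_I\le\prod_{t\in I}|Pe_t|$. Also $\prod_{t\in I}\min(1,t/d)\ge d!/d^d\ge e^{-d}$. The volume formula for a zonotope therefore gives

$$\operatorname{vol}_r(P'X_i)=\sum_I\delta_I\prod_{t\in I}2b_{it}\ge(2A)^re^{-d}.$$

By Eq. 8 this volume is at most $(6C_0)^d$. Hence $d_{i+1}\le d_i/2$, and the construction terminates.

By Eq. 9, $\mathbb R^N=\Lambda+\sum_iX_i$. So every coset of $\Lambda$ in $Z$ contains a point $y$ with $0\le y_t\le2\sum_ib_{it}$. The numbers $s_ty_t$ are nonnegative integers. They give a solution of Eq. 1 with right hand side $\sum_tw_ty_t$ in the residue class $\varphi(y)$. Since $\varphi$ is onto,

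$$R\le2\sum_tw_t\sum_ib_{it}.$$

Group the indices into blocks $\tau\le t<2\tau$, for $\tau=1,2,4,\dots$. From $|Pe_t|\le1$ and $\sum_t|Pe_t|^2=d_i$ we get

$$\sum_{\tau\le t<2\tau}b_{it}\le A\min\bigl(2\tau^2/d_i,\ \sqrt{\tau d_i}\bigr).$$

Use the first bound when $d_i\ge\tau$ and the second otherwise. Because the $d_i$ at least halve at each step, the sum over $i$ is at most $8A\tau$. Finally $\sum_\tau\tau w_\tau\le2\sum_tw_t$, so $R\le32A\sum_tw_t$. ∎

### The Disaggregation Procedure

Sublattices of a lattice satisfy the standard inequality [7]

$$\det(M_1+M_2)\det(M_1\cap M_2)\le\det M_1\det M_2.\tag{10}$$

Hence the sublattices of $\Lambda$ of least determinant, over all ranks, are closed under sums. Let $M$ be the largest of them, and let $V$ be its span. Minimality gives $M=\Lambda\cap V$. Sublattices of least determinant are the basis of the canonical filtration [7], which Dadush [6] used to certify Euclidean covering radii.

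Let $P$ project onto $V^\perp$, and put $d=\dim V^\perp$ and $L=PZ$. The subgroup $\varphi(Z\cap V)$ equals $q\mathbb Z_m$ for a positive divisor $q$ of $m$. Thus $\varphi$ induces a homomorphism $\psi:L\to\mathbb Z_q$. Since $M$ has index $m/q$ in $Z\cap V$,

$$v:=q\det L=\frac{m\det Z}{\det M}\ge1.\tag{11}$$

The inequality holds because $\det M\le\det\Lambda\le m\det Z$. The *potential* of the list is

$$\Psi=\log v+d\ge0.$$

Call an index $j$ *short at price $p$* if some $z\in L$ satisfies $\psi(z)\equiv\alpha_j\pmod q$ and $|z|\le\alpha_j/(64p)$.

**Lemma 3.** *Suppose $\alpha_j\le p$ and $j$ is not short at price $p$. Appending $(j,s)$ with $s=128p/\alpha_j$ lowers $\Psi$ by at least 1.*

*Proof.* Use primes for the new list, and regard $\mathbb R^N$ as a subspace of $\mathbb R^{N+1}$. Then $\det Z'=\det Z/s$ and $\Lambda=\Lambda'\cap\mathbb R^N$. Since $\det(M\cap M')\ge\det M$, Eq. 10 gives $\det(M+M')\le\det M'$. Therefore $M\subseteq M'$.

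If $M'\subseteq\Lambda$, then $M'=M$. In this case $v'=v/s\le v/128$ and $d'=d+1$, and the claim holds.

Otherwise write $M'=M''\oplus\mathbb Zf$. Here $M''=M'\cap\Lambda\supseteq M$, and $f=(-z,k/s)$ with $z\in Z$ and an integer $k\ge1$. Then

$$\det M'=\det M''\cdot\operatorname{dist}(f,\operatorname{span}M'')\ge(\det M)/s,$$

so $v'\le v$. If $M''\ne M$, then $M''$ has larger rank than $M$. Thus $d'\le d-1$, and the claim again holds.

In the remaining case $M''=M$. Then $d'=d$ and

$$v'=v\big/\sqrt{k^2+s^2|Pz|^2}.$$

If $v'>v/2$, then $k=1$ and $|Pz|<2/s=\alpha_j/(64p)$. Moreover $f\in\Lambda'$ gives $\varphi(z)\equiv\alpha_j\pmod m$. This would make $j$ short. Hence $v'\le v/2$. ∎

**Lemma 4.** *If every $j$ with $\alpha_j\le p$ is short at price $p$, and all $s_t\ge128$, then there is a disaggregation at price $p$ with $q\det B=64^dv$. Its excess is $\lfloor\Psi\rfloor$.*

*Proof.* The vectors $P(e_t/s_t)$ generate $L$ and have length at most $1/128$. Choose $d$ independent ones. Take a basis of $L$ whose first $i$ vectors span the same subspace as the first $i$ chosen vectors, for every $i$. Its Gram–Schmidt lengths are at most $1/128$.

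Write this basis in its Gram–Schmidt orthonormal frame, and multiply by 64 to obtain $B$. Let $u$ list the values of $\psi$ on the basis. Let $a_j$ be the coordinate vector of a point witnessing that $j$ is short. Then Eq. 4 holds and $q\det B=64^dv$. The excess is $\lfloor\log v\rfloor+d$. ∎

Put $C_2=128C_1$, and let $p_0$ be the largest price not exceeding $\max(1,R/(2C_2n))$. The following procedure serves as an existence proof, so it may refer to $R$.

**Procedure D.**

*Step 1.* Start with the empty list and set $p:=p_0$.

*Step 2.* While some $j$ with $\alpha_j\le p$ is not short at price $p$, append $(j,128p/\alpha_j)$.

*Step 3.* Record the disaggregation given by Lemma 4.

*Step 4.* If $p\ge R$, stop. Otherwise set $p:=2p$ and go to Step 2.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that every equation (1) has a certificate of value at least $c_0R$ whose encoding length is polynomial in that of the coefficients.*

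*Proof.* Let $N_p$ be the number of pairs appended at price $p$. Once $(j,s_t)$ is appended, the vector $P(e_t/s_t)$ keeps $j$ short at that price. Thus $N_p\le n$. For $p>p_0$, Lemmas 3 and 4 and $\Psi\ge0$ also give $N_p\le\Phi_{p/2}$.

At the last price, Lemmas 1 and 4 give $64^dv\le3^d$. By Eq. 11 this forces $d=0$ and $q=v=1$. So $M=\Lambda$ and $\varphi$ is onto. Lemma 2 now yields

$$R\le C_2\sum_ppN_p\le C_2p_0N_{p_0}+2C_2\sum_pp\,\Phi_p.$$

The first term on the right is at most $R/2$. This follows from the choice of $p_0$ if $p_0>1$, and $N_{p_0}=0$ if $p_0=1$. Hence

$$\sum_pp\,\Phi_p\ge R/(4C_2).$$

The sum has at most $\log n+O(1)$ terms, all nonnegative. Keeping the $\lceil\log n\rceil$ largest retains a constant fraction of it.

It remains to bound the encoding length. We have $N=O(n\log n)$ and $R\le m\max_j\alpha_j$, so every list has polynomial size. Since $\det M\le1$, the integer lattice $\operatorname{diag}(s_t)M$ has determinant at most $(\max_ts_t)^N$. A reduced basis of it therefore has polynomial size. Rational linear algebra and the Hermite normal form then give the basis in Lemma 4, and hence $B^{\mathsf T}B$, with polynomial size. The entries of $u$ can be reduced modulo $q$, and $|Ba_j|\le1$ bounds the size of the columns. ∎

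Theorems 1 and 3 and Eq. 2 show that the largest value $\Gamma$ of a certificate satisfies

$$c_0\,g\le\Gamma\le(12\log n+54)\,g.$$

**Corollary.** *For an absolute constant $C$, the promise problem GAP($C\log n$) belongs to coNP and to AM. It is neither NP-hard nor coNP-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses.*

*Proof.* In a "yes" instance $R\le3G$, so every certificate has value at most $66\lceil\log n\rceil G$. For large enough $C$, Theorem 3 supplies a polynomial-size certificate of greater value in every "no" instance. This proves membership in coNP.

For AM we use the protocol of Guruswami, Micciancio and Regev [8]. Reject if $G<m-1$. Otherwise choose a random residue $i$, and ask for a solution whose right hand side lies in class $i$ and is at most $G+m$. In a "yes" instance one always exists. In a "no" instance with $C\ge6$ we have $R>6G\ge2(G+m)$, so by Eq. 3 at least half of the requests cannot be met.

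Either hardness result would imply coNP $\subseteq$ AM, which collapses the hierarchy [4]. ∎

## 3. Hard Knapsack Equations

Guruswami, Micciancio and Regev [8] reduced Set Cover with small sets to the covering radius of linear codes. We adapt their idea to a single equation by aggregating the elements as digits. The additional point is to control the carries.

### Aggregating a Covering Problem

Suppose a family of sets, each of size at most $b$, covers $\{0,\dots,\ell-1\}$. Let $\tau$ be the size of a smallest subcover, and put $m=(b+1)^\ell$. Take as coefficients all numbers $m+h$, $0\le h<m$, such that the positions of the nonzero digits of $h$ in base $b+1$ lie within one set of the family. Both $m$ and $m+1$ occur, so the coefficients are relatively prime.

**Lemma 5.** *For this equation, $\tau m/2-1\le g\le\tau m-1$.*

*Proof.* Distribute the digits of a residue $i$ among the sets of a smallest cover. This gives $r_i\le\tau m+i$ and proves the upper bound.

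For the lower bound, write $r_{m-1}$ as a sum of $\kappa$ coefficients $m+h$. The numbers $h$ sum to $m-1$ modulo $m$, so $g\ge r_{m-1}-m\ge\kappa m-1$.

For each $h$ choose a set containing its nonzero positions. Let $n_i$ count the chosen sets that contain position $i$, with multiplicity. Let $f_i$ be the carry into position $i$ when the $h$ are added. Then $f_0=0$ and

$$(b+1)f_{i+1}\le bn_i+f_i.$$

Summing over $i$ gives $\sum_if_i\le\sum_in_i\le\kappa b$.

Every digit of $m-1$ equals $b$. So a position with $n_i=0$ must have $f_i\ge b$, and there are at most $\kappa$ such positions. Adding one set for each of them gives a cover. Hence $\tau\le2\kappa$. ∎

### Hardness of Approximation

We use the standard label cover form of the PCP and parallel repetition theorems [2, 16].

*For each integer $t\ge2$, a 3-SAT formula of length $\nu$ can be converted in time $\nu^{O(\log t)}$ into a regular bipartite multigraph of degree $t^{O(1)}$, a label set $\Sigma$ of size $t^{O(1)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends its left label to its right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a fraction $1/(8t^2)$ of them.*

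**Theorem 4.** *The following hold even for equations with all coefficients in $[m,2m)$.*

*(a) GAP($\gamma$) is NP-hard for every constant $\gamma\ge1$.*

*(b) For some constant $c>0$, GAP($\max(1,c\log\log n)$) has no polynomial-time algorithm unless* NP $\subseteq$ DTIME$(\nu^{O(\log\log\log\nu)})$.

*Proof.* We recall the reduction of Lund and Yannakakis [11] in order to track the set sizes. By [14], one can construct in time $2^{O(t)}$ a set $\Omega\subseteq\{0,1\}^\Sigma$ that shows every pattern on every set of at most $4t$ coordinates.

The elements to be covered are the pairs $(e,\omega)$ of an edge and a member of $\Omega$. There is one set for each vertex and label $\sigma$. It contains the pairs $(e,\omega)$ with $e$ incident to the vertex and

- $\omega(\pi_e(\sigma))=1$, for a left vertex;
- $\omega(\sigma)=0$, for a right vertex.

These sets cover all elements and have size at most $b=2^{O(t)}$.

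Let $k$ be the number of vertices. A labeling that satisfies all edges gives a cover of size $k$.

Conversely, a cover of size at most $tk$ assigns a collection of labels to each vertex. By regularity, at least half of the edges have at most $4t$ labels at their two ends together. On such an edge $e$, some left label is sent by $\pi_e$ to a right label. Otherwise some $\omega$ is 0 on the images of the left labels and 1 on the right labels, and $(e,\omega)$ is uncovered. Choosing a random label from each nonempty collection therefore satisfies an expected fraction of at least $1/(8t^2)$ of the edges. So an unsatisfiable formula gives $\tau\ge tk+1$.

Apply Lemma 5 and set $G=km-1$. A satisfiable formula gives $g\le G$. An unsatisfiable one gives

$$g\ge(tk+1)m/2-1\ge tkm/2>(t/2)G.$$

Each set contributes at most $(b+1)^b$ coefficients. The whole construction thus takes time $\nu^{O(\log t)}2^{2^{O(t)}}$. A constant $t\ge2\gamma$ proves (a).

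For (b), take $t=\lfloor\delta\log\log\nu\rfloor$ with a sufficiently small constant $\delta>0$. The time, and hence $n$, is at most $\nu^{O(\log\log\log\nu)}$. For large $\nu$ this gives $\log\log n\le2\log\log\nu$, so $t/2\ge\max(1,c\log\log n)$ with $c=\delta/8$. ∎

## 4. Concluding Remarks

Aggregation turns a system of equations into a single equation. Theorems 1 and 3 show that it can be reversed well enough to explain the size of the residue table: the Frobenius number of any knapsack equation is determined, within $O(\log n)$, by at most $\lceil\log n\rceil$ modular disaggregations. Theorem 4 shows that a constant factor is impossible for any polynomially checkable lower-bound certificates unless NP = coNP.

We do not claim that the certificates can be found in polynomial time, since Procedure D solves lattice problems exactly. Nor have we located the point at which hardness ends. Our results leave open the range between $\log\log n$ and $\log n$, and the second example of Section 1 shows that narrowing it from above will require a different kind of certificate.
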